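# The Speed of Separation and Concentration in Deep Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tight frame networks use absolute values and sign-invariant rectifiers to separate class means, and thresholdings to concentrate classes. We ask how fast each non-linearity can pull apart two classes that alternate $n$ times along a segment. The width is unlimited, and a fixed fraction $g<1$ of the largest possible distance between class means must be reached. We compute the minimal depth with its exact constant. It is asymptotic to $\pi^{-1}\log n$ for absolute values, so the optimal frequency gain per layer is $e^\pi\approx 23.1$, whereas repeated folding gives $2$. It is $2\pi^{-1}\log n$ for sign-invariant rectifiers, and $(\log n)^2/(2\pi^2\log(1/g))$ for ReLUs and soft-thresholdings. We also obtain the optimal depth at which these non-linearities simulate an arbitrary network of absolute values.

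## 1 Introduction

Experiments of Zarka et al. (2021) show that accurate image classifiers can be built from two operations on tight frames. Absolute values and sign-invariant rectifiers move class means apart, and thresholdings shrink each class towards its mean. Guth et al. (2022) then observed that iterated moduli perform much better than iterated thresholdings. How much separation can one layer of each type produce, and how many layers of one type are worth a layer of another?

Tight frame networks are non-expansive. Under this constraint a ReLU network cannot compute $|x|$ exactly (Anil et al., 2019), but it can approximate every non-expansive map (Goujon, 2026; Murari et al., 2026). The difference between non-linearities is thus one of depth. The closest work is *Depth Bounds for 1-Lipschitz Neural Networks* (2027). For a fixed N-shaped target, it obtains errors of order $1/L$ with $L$ ReLU layers and exponentially small errors with MaxMin layers, and it also considers soft-thresholdings.

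We study targets whose frequency tends to infinity. The classical construction doubles the frequency by folding at each layer (Telgarsky, 2016), which is possible with weights of spectral norm one (Neumayer et al., 2022). Under $\ell^1$ constraints, depth brings little such benefit (Nakhleh & Nowak, 2026). To our knowledge, the optimal rate under spectral constraints was not known for any of these non-linearities.

Section 2 states the depth law and proves its lower bounds. Section 3 constructs networks which attain them. There are three contributions:

- The exact asymptotic depth needed to separate interleaved classes, for each non-linearity of Zarka et al. (2021).
- A nearly lossless cascade of absolute values which multiplies frequencies at each layer by any factor below $e^\pi$, together with a Sobolev inequality which excludes larger factors.
- Optimal exchange rates. Up to an amplitude factor $g$, any $J$ layers of absolute values can be replaced by about $2J$ sign-invariant rectifier layers, or $J^2/(2\log(1/g))$ thresholding layers. Neither constant can be reduced.

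## 2 Separation of Interleaved Classes

We first define the networks and the classification problem, and then bound the growth of frequencies across layers. Logarithms are natural, and $u_\pm=\max(\pm u,0)$.

### 2.1 Tight Frame Cascades

**Non-linearities.** The separation non-linearities are
$$\rho_a(u)=|u|,\qquad \rho_s(u)=(u_+,u_-).$$
The second is the concatenated ReLU of Shang et al. (2016). It is a ReLU on a sign-invariant tight frame, multiplied by $\sqrt2$ so that it preserves norms. It remains non-expansive. The concentration non-linearities are the thresholded ReLU and the soft-thresholding:
$$\rho_{rt}(u)=(u-\lambda)_+\quad(\lambda\ge0),\qquad \rho_t(u)=\operatorname{sign}(u)(|u|-\lambda)_+\quad(\lambda>0).$$
The ordinary ReLU is $\rho_{rt}$ with $\lambda=0$.

A *$\rho$-network of depth $L$* is a map
$$\Phi=A_L\,\rho\,A_{L-1}\cdots\rho\,A_0,$$
where $\rho$ acts on each coordinate and each $A_l$ is an affine contraction, meaning that its linear part has spectral norm at most $1$. All finite widths are allowed. This includes cascades of tight frames, for which $F^TF=\mathrm{Id}$, and of orthogonal projectors.

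**Elementary operations.** We use three facts on bounded sets of inputs.

1. A coordinate crosses a layer unchanged if a large bias is added before it and removed after it. Networks can thus be lengthened and run in parallel.
2. If $\rho$ is positively homogeneous and $\alpha>0$, rescaling biases turns $\Phi$ into $\alpha\Phi(\cdot/\alpha)$.
3. One layer of $\rho_{rt}$ or $\rho_t$ computes a ReLU layer. Indeed $u_+=\rho_{rt}(u+\lambda)$, and
$$u_+=k^{-1/2}\sum_{i=1}^k\rho_t(k^{-1/2}u+\lambda)\quad\text{if } u\ge-2\lambda\sqrt k.$$

**Interleaved classes.** Let $T(t)=\operatorname{dist}(t,2\pi\mathbb Z)$ be the triangle wave. Draw $j$ uniformly in $\{0,\dots,2n-1\}$, set $x=T(\pi j/n)/\pi$, and take the parity of $j$ as the class label. The two classes alternate along the grid $X_n=\{0,1/n,\dots,1\}$.

Let $\mu_0,\mu_1$ be the class means of $\Phi(x)$. Pairing $j$ with $j+1$ shows that $\|\mu_1-\mu_0\|\le1/n$ for every non-expansive $\Phi$. Equality holds for
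$$T_n(x)=\frac{T(\pi nx)}{\pi n},$$
which is $0$ on one class and $1/n$ on the other. We denote by $L_\rho(n,g)$ the smallest depth of a $\rho$-network such that $\|\mu_1-\mu_0\|\ge g/n$.

**Theorem 2.1.** *For each $g\in(0,1)$, as $n\to\infty$,*
$$L_{\rho_a}(n,g)\sim\frac{\log n}{\pi},\qquad L_{\rho_s}(n,g)\sim\frac{2\log n}{\pi},$$
$$L_{\rho_{rt}}(n,g)\sim L_{\rho_t}(n,g)\sim\frac{(\log n)^2}{2\pi^2\log(1/g)},$$
*where $\sim$ means that the ratio tends to $1$. These asymptotic depths are attained by networks equal to $gT_n$ on $X_n$, which collapse each class to a point.*

The theorem also governs the Fisher ratio at finite precision. If a white noise of variance $\eta^2$ is added to the output, the within-class and between-class covariances satisfy
$$\operatorname{Tr}(\Sigma_W^{-1}\Sigma_B)\le\frac{\|\mu_1-\mu_0\|^2}{4\eta^2},$$
with equality for collapsed classes. The same depths are therefore necessary and sufficient to reach a fraction $g^2$ of the largest Fisher ratio.

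**Networks without bias.** Biases and untied weights are not needed if the segment is moved away from the origin.

**Proposition 2.2.** *For $\rho\in\{\rho_a,\rho_{rt},\rho_t\}$, the asymptotics of $L_\rho(n,g)$ are unchanged if $\Phi$ must be a cascade of operators $F_l^T\rho F_l$ with orthogonal $F_l$, applied to $(x,M,0,\dots,0)\in\mathbb R^d$. Here $M$ and $d$ may depend on $n$ and $g$.*

The proof is in Appendix A.

### 2.2 Frequency Growth Across Layers

**Sobolev norms.** We write $\operatorname{Ave}$ for the average over $[0,2\pi]$. For $2\pi$-periodic functions, let
$$\langle u,w\rangle_s=\sum_{k\ne0}|k|^{2s}\,\hat u(k)\overline{\hat w(k)},\qquad \|u\|_s^2=\langle u,u\rangle_s,$$
with a sum over coordinates for vector functions. Affine contractions do not increase these seminorms, whatever the width.

The absolute value is bounded on $H^s$ for $1<s<3/2$ (Bourdaud & Meyer, 1991; Oswald, 1992), and it strictly increases the norm of functions that change sign (Musina & Nazarov, 2017). We need the precise behavior of the constants as $s$ decreases to $1$.

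**Theorem 2.3.** *Let $0<\sigma\le1/8$ and $\tau=\tan\pi\sigma$. Every periodic, continuous, piecewise linear $u$ satisfies $\|\rho(u)\|_{1+\sigma}\le K_\rho\|u\|_{1+\sigma}$, where*
$$K_{\rho_a}^2=\frac{1+\tau}{1-\tau},\qquad K_{\rho_s}^2=\frac1{1-\tau},\qquad K_{\rho_{rt}}^2=\frac1{1-\tau^2},\qquad K_{\rho_t}^2=\frac1{1-\tau^2K_{\rho_a}^2}.$$

The proof is in Appendix B. Separation acts at first order in $\sigma$, and concentration only at second order:
$$\log K_{\rho_a}\sim\pi\sigma,\qquad\log K_{\rho_s}\sim\frac{\pi\sigma}2,\qquad\log K_{\rho_{rt}}\sim\log K_{\rho_t}\sim\frac{\pi^2\sigma^2}2\qquad(\sigma\to0).\tag{1}$$

**Lower bounds on depth.** As in the theory of mixing by flows (Crippa & De Lellis, 2008), propagating a little regularity limits the creation of fine scales. Let $U(t)=\Phi(T(t)/\pi)$, where $\Phi$ has depth $L$. Theorem 2.3 gives
$$\|U\|_{1+\sigma}\le \pi^{-1}K_\rho^L\|T\|_{1+\sigma}.$$
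Since $T'(nt)=(-1)^j$ between $\pi j/n$ and $\pi(j+1)/n$,
$$\mu_1-\mu_0=\frac1n\sum_{j=0}^{2n-1}(-1)^{j+1}U(\pi j/n)=\frac\pi n\operatorname{Ave}_t\,U'(t)\,T'(nt).$$
The function $T'(nt)$ has mean square $1$ and contains only frequencies $|k|\ge n$. The Cauchy–Schwarz inequality thus yields
$$n\|\mu_1-\mu_0\|\le\|T\|_{1+\sigma}\,K_\rho^L\,n^{-\sigma}.$$
Moreover $\|T\|_{1+\sigma}^2=8\pi^{-2}\sum_{k\ge1\text{ odd}}k^{2\sigma-2}=1+O(\sigma)$. A separation of $g/n$ therefore requires
$$L\log K_\rho\ge\sigma\log n-\log(1/g)-O(\sigma).$$

For $\rho_a$ and $\rho_s$, let $n\to\infty$ and then $\sigma\to0$. For $\rho_{rt}$ and $\rho_t$, choose $\sigma=2\log(1/g)/\log n$. With (1), this proves all the lower bounds of Theorem 2.1.

## 3 Optimal Cascades

Section 3.1 constructs an optimal network of absolute values. Section 3.2 converts it into optimal networks for the other non-linearities.

### 3.1 Separation by Transport of Spectra

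A fold reflects a curve at one position and one scale. A wide frame can fold it at all positions and many scales simultaneously, which turns out to be faster.

**Theorem 3.1.** *For $0<v<\pi$ and $0<g<1$, there is a constant $C(v,g)$ such that, for every $n$, some $\rho_a$-network of depth at most $v^{-1}\log n+C(v,g)$ equals $gT_n$ on $X_n$.*

Appendix C gives the proof. A hidden representation is described by its distribution of energy along log-frequencies. Each frame extracts translations and dilations of one odd waveform $u$, and the absolute value replaces the spectrum of $u$ by that of $|u|$.

For a log-normal waveform, we construct an energy distribution which is translated by exactly $v$ at each layer, with no loss. A bounded number of layers creates this distribution from $x$, and a bounded number converts it into $T_n$.

### 3.2 Separation with Concentration Operators

ReLUs can imitate a fold through many small projections, an idea found in Goujon (2026); see also the approximation of $|x|$ by Murari et al. (2026). Treating $J$ layers one after the other in this way gives a depth of order $J^2$. The optimal constant is obtained by spreading the energy over many layers of the simulated network and advancing them together.

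**Theorem 3.2.** *Fix $g\in(0,1)$, and let $\Psi$ be any $\rho_a$-network of depth $J$, in any dimension. On any bounded set, $g\Psi$ is computed exactly by a $\rho_s$-network of depth $(2+o(1))J$, and by a $\rho_{rt}$-network or a $\rho_t$-network of depth*
$$(1+o(1))\,\frac{J^2}{2\log(1/g)}.$$
*The terms $o(1)$ tend to $0$ as $J\to\infty$, uniformly in $\Psi$ and in the set. Both leading constants are optimal.*

The construction is in Appendix D. For $g<g_1<1$, apply it with the factor $g/g_1$ to the network of Theorem 3.1 which computes $g_1T_n$. Letting $v\to\pi$ and $g_1\to1$ gives the remaining upper bounds of Theorem 2.1. A smaller constant in Theorem 3.2 would, by the same composition, contradict the lower bounds of Section 2.2. This proves optimality.

## 4 Conclusion

Separation and concentration operators can both collapse interleaved classes, at different speeds. The logarithm of the number of alternations resolved by $L$ layers grows like $\pi L$ for absolute values, $\pi L/2$ for sign-invariant rectifiers, and $\pi\sqrt{2L\log(1/g)}$ for thresholdings. No increase of width improves these rates.

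These are asymptotic statements about non-expansive networks, and they do not address training. Our widths grow with $n$, and the additive constants are large. The optimal speed at a fixed frame redundancy, or with prescribed wavelet filters, remains open.

## References

- C. Anil, J. Lucas, R. Grosse. Sorting out Lipschitz function approximation. ICML, 2019.
- G. Bourdaud, Y. Meyer. Fonctions qui opèrent sur les espaces de Sobolev. *J. Funct. Anal.* 97, 1991.
- G. Crippa, C. De Lellis. Estimates and regularity results for the DiPerna–Lions flow. *J. Reine Angew. Math.* 616, 2008.
- *Depth Bounds for 1-Lipschitz Neural Networks.* arXiv:2612.49038, 2027.
- A. Goujon. Universality of certifiably 1-Lipschitz ReLU networks. arXiv:2611.37762, 2026.
- F. Guth, J. Zarka, S. Mallat. Phase collapse in neural networks. ICLR, 2022.
- D. Murari, T. Furuya, C.-B. Schönlieb. Universal approximation by 1-Lipschitz networks: the vector-valued case. arXiv:2612.03560, 2026.
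- R. Musina, A. I. Nazarov. A note on truncations in fractional Sobolev spaces. arXiv:1701.04425, 2017.
- J. Nakhleh, R. D. Nowak. Deep neural variation spaces: a unifying perspective on depth and complexity. arXiv:2607.05546, 2026.
- S. Neumayer, A. Goujon, P. Bohra, M. Unser. Approximation of Lipschitz functions using deep spline neural networks. arXiv:2204.06233, 2022.
- P. Oswald. On the boundedness of the mapping $f\to|f|$ in Besov spaces. *Comment. Math. Univ. Carolin.* 33, 1992.
- W. Shang, K. Sohn, D. Almeida, H. Lee. Understanding and improving convolutional neural networks via concatenated rectified linear units. ICML, 2016.
- M. Telgarsky. Benefits of depth in neural networks. COLT, 2016.
- J. Zarka, F. Guth, S. Mallat. Separation and concentration in deep networks. ICLR, 2021.

## A Proof of Proposition 2.2

The restricted cascades are $\rho$-networks of $x$, so the lower bounds apply.

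The upper bounds come from absolute value or ReLU networks. By homogeneity, their linear parts $W_l$ can be given norms strictly below $1$, while multiplying the output by a factor arbitrarily close to $1$. Converting ReLUs into $\rho_{rt}$ or $\rho_t$ preserves these strict inequalities.

Let $b_l$ be the biases. Add a constant channel with values $M_0=M$ and $M_{l+1}=\rho(M_l/2)$, and use the matrices
$$B_l=\begin{pmatrix}W_l&b_l/M_l\\0&1/2\end{pmatrix}.$$
For large $M$ they are contractions, and they reproduce the hidden layers without biases.

Write $y$ for the useful coordinates and $y'$ for auxiliary ones, of which there are initially none. The isometry
$$(y,y')\mapsto\big(B_ly,\ (\mathrm{Id}-B_l^TB_l)^{1/2}y,\ y'\big)$$
extends to an orthogonal matrix $U_l$ after padding with zeros to a common dimension $d$. Its last two blocks become auxiliary, and the padding stays zero because $\rho(0)=0$.

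With $F_l=U_l\cdots U_0$, the cascade of the $F_l^T\rho F_l$ equals $F_{L-1}^T\rho\,U_{L-1}\cdots\rho\,U_0$. The output of the network with biases is an affine contraction of this vector, whose class means are therefore at least as far apart. ∎

## B Proof of Theorem 2.3

Let $s=1+\sigma$. Like Musina & Nazarov (2017), we express a Sobolev inner product as a singular integral. We then compare an odd kernel with an even one.

**Lemma B.1.** *Let $a,c$ be real, periodic, continuous and piecewise linear, with $ac'=0$ almost everywhere. Then*
$$|\langle a,c\rangle_s|\le\tau\,\big\||a|\big\|_s\,\|c\|_s.$$

*Proof.* Define
$$C(y)=\operatorname{Ave}_t\,a(t+y)c'(t),\qquad C_*(y)=\operatorname{Ave}_t\,|a(t+y)|\,|c'(t)|.$$
Their Fourier coefficients are $O(|k|^{-3})$, so both are continuously differentiable. Since $|C|\le C_*$ and $C_*(0)=0$, both vanish at $0$ together with their derivatives. Hence $C(y)=\sum_k\hat C(k)(e^{iky}-1-iky)$, and likewise for $C_*$.

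For $\alpha=1+2\sigma\in(1,2)$ we have the classical integral
$$\int_0^\infty\frac{e^{iky}-1-iky}{y^{1+\alpha}}\,dy=\Gamma(-\alpha)\,|k|^\alpha e^{-i\pi\alpha\operatorname{sign}(k)/2},\qquad\Gamma(-\alpha)>0.$$
The integral of the modulus is $O(|k|^\alpha)$, so we may integrate term by term. Using $\hat C(k)=-ik\,\hat a(k)\overline{\hat c(k)}$, we get
$$\left|\int_{\mathbb R}\frac{\operatorname{sign}(y)\,C(y)}{|y|^{1+\alpha}}\,dy\right|=2\Gamma(-\alpha)\cos(\pi\sigma)\,|\langle a,c\rangle_s|,$$
$$\int_{\mathbb R}\frac{C_*(y)}{|y|^{1+\alpha}}\,dy=2\Gamma(-\alpha)\sin(\pi\sigma)\,\Big|\sum_k|k|^\alpha\hat C_*(k)\Big|.$$
The first quantity is at most the second. By Cauchy–Schwarz, the last sum has modulus at most $\big\||a|\big\|_s\,\big\||c'|\big\|_\sigma$.

Finally, $\|h\|_\sigma^2$ is a constant multiple of $\int\operatorname{Ave}_t|h(t+y)-h(t)|^2\,|y|^{-1-2\sigma}dy$. Therefore $\big\||c'|\big\|_\sigma\le\|c'\|_\sigma=\|c\|_s$. ∎

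If $|\langle a,c\rangle_s|\le\theta\|a\|_s\|c\|_s$ with $\theta<1$, expanding the square gives
$$\|a\pm c\|_s^2\ge(1-\theta^2)\|a\|_s^2,\tag{2}$$
$$(1-\theta)(\|a\|_s^2+\|c\|_s^2)\le\|a\pm c\|_s^2\le(1+\theta)(\|a\|_s^2+\|c\|_s^2).\tag{3}$$

For $a=u_+$ and $c=u_-$, the lemma allows $\theta=\tau$. Then (3) gives $K_{\rho_a}$ and $K_{\rho_s}$, and (2) applied to $u-\lambda$ gives $K_{\rho_{rt}}$.

For the soft-thresholding, take $a=\rho_t(u)$ and $c=u-a$, which is locally constant where $a\ne0$. We have just proved that $\big\||a|\big\|_s\le K_{\rho_a}\|a\|_s$. We can thus apply (2) with $\theta=\tau K_{\rho_a}$, which is below $1$ because $\tau<1/2$. ∎

## C Proof of Theorem 3.1

**Gram matrices.** We identify $\mathbb C$ with $\mathbb R^2$. To a vector function $y$ on $X_n$ we associate
$$G(y)=\big(\langle y(x)-y(0),\,y(x')-y(0)\rangle\big)_{x,x'\in X_n}.$$
If $G(\tilde y)\preceq G(y)$, then $\tilde y$ is an affine contraction of $y$. Indeed, $y(x)-y(0)\mapsto\tilde y(x)-\tilde y(0)$ then extends to a linear contraction.

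Write $G(y)\xrightarrow{L}G(\tilde y)$ if $\tilde y=\Phi(y)$ for a $\rho_a$-network $\Phi$ of depth $L$. By the preceding remark, this relation depends only on the two matrices, and a Gram matrix can be decreased without using a layer. Depths add under composition.

For fixed $L$, the related pairs form a convex cone, by rescaling and by running networks in parallel. In finite dimension, a convex set contains the mean of every integrable random vector with values in it, even if the set is not closed. We may therefore integrate relations of a common depth against positive measures. The result is realized exactly by a network of finite width.

For a finite positive measure $m$ on log-frequencies, define
$$S(m)=\int e^{-2\ell}\,G(e^{ie^\ell x})\,dm(\ell).$$
The integrand is bounded, and $S$ is additive and increasing in $m$.

Let $u$ and $|u|$ be real Schwartz functions, with $\hat u(\xi)=\int u(t)e^{-i\xi t}dt$. Set
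$$p(\ell)=\pi^{-1}e^{3\ell}|\hat u(e^\ell)|^2,\qquad q(\ell)=\pi^{-1}e^{3\ell}\big|\widehat{|u|}(e^\ell)\big|^2.$$
Plancherel's formula gives $\int G(u(x+b))\,db=S(p)$, and similarly for $|u|$ and $q$. Hence $S(p)\xrightarrow{1}S(q)$.

Replacing $u(t)$ by $e^{-a/2}u(e^at)$ translates $p$ and $q$ by $a$. Integrate against a density $w(a)\ge0$, and let the unused part of $m$ cross the layer unchanged. This gives
$$S(m)\xrightarrow{1}S(m-w*p+w*q)\quad\text{whenever } m\ge w*p.\tag{4}$$

**The waveform.** Write $\mathcal M_f(\beta)=\int e^{\beta\ell}f(\ell)\,d\ell$.

**Lemma C.1.** *For $0<v'<\pi$, one can choose $u\neq0$ so that $\int p=\int q$ and $\mathcal M_q(\beta)\ge e^{v'\beta}\mathcal M_p(\beta)$ for $0\le\beta\le1$.*

*Proof.* Let $\phi(t)=e^{-\gamma\log^2t}$ for $t>0$ and $\phi(t)=0$ otherwise, with $\gamma>0$. Set $u(t)=\phi(t)-\phi(-t)$, so that $|u(t)|=\phi(t)+\phi(-t)$. Both are Schwartz functions. Since $\hat u=2i\operatorname{Im}\hat\phi$ and $\widehat{|u|}=2\operatorname{Re}\hat\phi$,
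$$\frac{\mathcal M_q(\beta)}{\mathcal M_p(\beta)}=\frac{1+r(\beta)}{1-r(\beta)},\qquad r(\beta)=\frac{\operatorname{Re}\int_0^\infty\xi^{2+\beta}\hat\phi(\xi)^2\,d\xi}{\int_0^\infty\xi^{2+\beta}|\hat\phi(\xi)|^2\,d\xi}.$$

The Laplace transform $\Lambda$ of $\phi$ is holomorphic in the right half-plane, and continuous and rapidly decreasing on its closure. It satisfies $\hat\phi(\xi)=\Lambda(i\xi)$. Rotating the contour gives
$$\int_0^\infty\xi^{2+\beta}\hat\phi(\xi)^2\,d\xi=e^{-i\pi(3+\beta)/2}\,I,\qquad I=\int_0^\infty\xi^{2+\beta}\Lambda(\xi)^2\,d\xi.$$
The numerator of $r(\beta)$ is thus $I\sin(\pi\beta/2)$. In particular $r(0)=0$, so $\int p=\int q$.

The function $\phi$ extends holomorphically to the fourth quadrant, with rapid decay at $0$ and $\infty$, and $|\phi(-it)|=e^{\gamma\pi^2/4}\phi(t)$. Rotating the integral defining $\hat\phi$ onto the negative imaginary axis gives $|\hat\phi(\xi)|\le e^{\gamma\pi^2/4}\Lambda(\xi)$ for $\xi>0$. Consequently,
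$$r(\beta)\ge e^{-\gamma\pi^2/2}\sin(\pi\beta/2).$$

Since $\tanh y\le\sin y$ on $[0,\pi/2]$, the ratio $\tanh(v'\beta/2)/\sin(\pi\beta/2)$ is below $1$ on $(0,1]$. Its limit at $0$ is $v'/\pi$, so its supremum is below $1$. For small $\gamma$ we obtain $r(\beta)\ge\tanh(v'\beta/2)$, which is the required inequality. ∎

**A traveling spectrum.** We now find a density that (4) translates exactly.

**Lemma C.2.** *For $0<v<\pi$ and $\epsilon>0$, there is a continuously differentiable probability density $m$, independent of $n$, with $\int|m'|\le\epsilon$ and $m(\ell)\le Ce^{-\ell}$, such that*
$$S(m(\cdot-a))\xrightarrow{1}S(m(\cdot-a-v))\quad\text{for all } a\in\mathbb R.$$

*Proof.* Apply Lemma C.1 with $v<v'<\pi$, and define
$$\kappa(\ell)=\int_{-\infty}^\ell(p-q),\qquad h=\kappa-\mathbf 1_{[0,v]}*p.$$
The functions $p,q,\kappa,h$ are $O(e^{-3|\ell|})$. For $0<\beta\le1$, an integration by parts gives
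$$\mathcal M_h(\beta)=\frac{\mathcal M_q(\beta)-e^{v\beta}\mathcal M_p(\beta)}{\beta}\ge(v'-v)\,\mathcal M_p(\beta).$$
By continuity, $\mathcal M_h$ has a positive minimum on $[-\beta_0,1]$ for some $\beta_0\in(0,1)$. In particular $\int\kappa>0$.

For $R>0$, define $\psi$ by $\psi(0)=0$ and $\psi'(\ell)=\max(-\beta_0,\min(\ell/R,1))$. Let $z$ be the multiple of $e^{-\psi}$ with $\int z=1/\int\kappa$. We have $|\psi'|\le1$ and
$$|\psi(\ell)-\psi(\ell-y)-\psi'(\ell)y|\le \frac{y^2}{2R}.$$
It follows that
$$\left|\frac{z*h(\ell)}{z(\ell)}-\mathcal M_h(\psi'(\ell))\right|\le\frac1{2R}\int|h(y)|\,y^2e^{|y|}\,dy.$$
Thus $z*h>0$ everywhere when $R$ is large.

Set $m=z*\kappa$ and $w=z*\mathbf 1_{[0,v]}$. Then $m-w*p=z*h>0$, so $m$ is a probability density and (4) applies. Since $p-q=\kappa'$,
$$w*(p-q)=z*\big(\kappa-\kappa(\cdot-v)\big)=m-m(\cdot-v).$$
The output of (4) is therefore $S(m(\cdot-v))$. The same holds after translating $m$ and $w$ by $a$.

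Finally, $m(\ell)\le z(\ell)\int|\kappa(y)|e^{|y|}dy\le Ce^{-\ell}$. Also $\int|m'|\le2z(0)\int|\kappa|$, which tends to $0$ as $R\to\infty$ because $\int z\ge z(0)\sqrt{2\pi R}$. ∎

Fix such an $m$. Below, $O(1)$ denotes a depth which depends only on $v$ and $\epsilon$.

**Creating the spectrum.** We prove that, for an absolute constant $C_0$,
$$(1+C_0\epsilon)\,G(x)\xrightarrow{O(1)}S(m).\tag{5}$$
The fold $t\mapsto2^{j-1}\pi-|t-2^{j-1}\pi|$ maps $[0,2^j\pi]$ onto $[0,2^{j-1}\pi]$ and preserves $T$. Hence $j$ layers compute $T$ on $[0,2^j\pi]$. By rescaling, the functions $e^{-a}T(e^ax+b)$ with $a\le A$ and $b\in[0,2\pi]$ are all computed on $[0,1]$ with a depth depending only on $A$.

The Fourier series of $T$ gives
$$\operatorname{Ave}_b\,G\big(e^{-a}T(e^ax+b)\big)=S(\nu(\cdot-a)),\qquad\nu=\sum_{k\ge1\text{ odd}}\frac8{\pi^2k^2}\,\delta_{\log k},$$
where $\nu$ is a probability measure. That depth therefore transforms $(\int f)\,G(x)$ into $S(f*\nu)$, for any integrable $f\ge0$ supported in $(-\infty,A]$. We choose
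$$f=\Big(m+\frac{\pi^2}8(m-m*\nu)_+\Big)\mathbf 1_{(-\infty,A]}+\epsilon\,\mathbf 1_{[A-2,A]}.$$
Since $\int|m-m*\nu|\le\int|m'|\cdot\int\ell\,d\nu(\ell)$, we have $\int f\le1+C_0\epsilon$. It remains to check that $f*\nu\ge m$.

For $\ell\le A$, this holds because $\nu$ is supported in $[0,\infty)$ and has mass $8/\pi^2$ at $0$.

For $\ell>A$, put $Q=e^{\ell-A}$. The interval $[Q,5Q]\subset[Q,e^2Q]$ contains at least $Q$ odd integers, so
$$f*\nu(\ell)\ge\frac{8\epsilon}{25\pi^2}\,e^{A-\ell}.$$
This exceeds $Ce^{-\ell}$ when $A$ is large, which proves (5).

**Reading out the classes.** Let $k\geq2$ be even, and set $\omega_k=\pi n/k$ and $s_k=(k/\pi)\sin(\pi/k)$. The planar map
$$\Pi(re^{i\varphi})=re^{iT(k\varphi)/k}$$
is computed by $k$ layers. Indeed, fold onto the upper half-plane, and then fold along the lines of angles $(k-1)\pi/k,\dots,\pi/k$. Since $k$ is even, $\Pi(-\zeta)=\Pi(\zeta)$.

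For real $\delta$, the vector $y(x)=e^{i\omega_kx}(\cos\delta x,\sin\delta x)\in\mathbb C^2$ satisfies
$$2G(y)=G(e^{i(\omega_k+\delta)x})+G(e^{i(\omega_k-\delta)x}).$$
Applying $\operatorname{Im}\Pi$ to both components gives, on $X_n$, the planar vector
$$\zeta(x)=s_k\,\omega_k\,T_n(x)\,\big(|\cos\delta x|,|\sin\delta x|\big).$$
Viewing $\zeta$ as a complex number, we have
$$\operatorname{Ave}_\varphi\operatorname{Re}\Pi(e^{i\varphi}\zeta)=s_k|\zeta|=s_k^2\,\omega_k\,T_n.$$
The Gram matrix of an average is at most the average of the Gram matrices. Hence $G(y)\xrightarrow{2k}s_k^4\omega_k^2G(T_n)$. Integrating over $\delta$ shows that, for any interval $I$ centered at $\omega_k$,
$$\int_IG(e^{i\xi x})\,d\xi\xrightarrow{2k}|I|\,s_k^4\,\omega_k^2\,G(T_n).\tag{6}$$

Now write
$$S(m(\cdot-a))=\int_0^\infty\xi^{-3}m(\log\xi-a)\,G(e^{i\xi x})\,d\xi.$$
Put $N=\pi ne^{-a}$. For even $k$, let $I_k$ be the interval of center $N/k$ and length $N/k-N/(k+2)$. These intervals have disjoint interiors. Apply (6) to the intervals $e^aI_k$ with $N/B\le k\le NB$, for some $B>1$. In at most $2NB$ layers we obtain $G(T_n)$ multiplied by
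$$\sum_ks_k^4\,|I_k|\,(N/k)^2\min_{\xi\in I_k}\xi^{-3}m(\log\xi).$$
As $N\to\infty$, this Riemann sum converges to $\int_{1/B}^Bm(\log\xi)\,d\xi/\xi$. We can thus fix $B$ and $N_0$ so that it is at least $1-\epsilon$ for all $N\ge N_0$.

**End of the proof.** For large $n$, choose the integer $J\geq0$ such that $\pi ne^{-Jv}\in[N_0,e^vN_0)$. Then $J=v^{-1}\log n+O(1)$, and
$$(1+C_0\epsilon)G(x)\xrightarrow{O(1)}S(m)\xrightarrow{J}S(m(\cdot-Jv))\xrightarrow{O(1)}(1-\epsilon)G(T_n).$$
It suffices to take $\epsilon$ with $(1-\epsilon)/(1+C_0\epsilon)\ge g^2$. The finitely many remaining values of $n$ are handled by folding. ∎

## D Proof of Theorem 3.2

**Energy across layers.** Let $y_0=x$ and $y_{j+1}=|A_jy_j|$, for $0\le j<J$, be the layers of $\Psi$. We may assume that the linear part $W$ of each of these $A_j$ is a tight frame. To do so, proceed layer by layer, append the rows $(\mathrm{Id}-W^TW)^{1/2}$, and give the new outputs zero weight in the next map. Then $y_j$ and $A_jy_j$ are affine contractions of one another.

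We extend the sequence by $y_{j+1}=|y_j|=y_J$ for $j\ge J$. For a summable sequence $a_j\ge0$, define
$$Y(a)=(\sqrt{a_j}\,y_j)_{j\ge0}.$$
Proportional blocks can be split or merged isometrically, so $Y(a)$ has finite dimension. The operations below are linear on blocks of index $j\ge J$, and hence need only finite width. If $\sum_{j\ge J}a_j\ge g^2$, then $g\Psi$ is an affine contraction of $Y(a)$. We set $a_{-1}=0$.

**Sign-invariant rectifiers.** The vector $(u_+,u_-)$ is an orthogonal transform of $(u,|u|)/\sqrt2$. With $u=A_jy_j$, one $\rho_s$ layer therefore replaces $a_j$ by $(a_j+a_{j-1})/2$.

Starting from $a=(1,0,\dots)$, we obtain the binomial distribution of parameters $(L,1/2)$ after $L$ layers. By Chebyshev's inequality, its mass on $j\ge J$ is at least $g^2$ for some $L=2J+O_g(\sqrt J)$.

**Initialization with ReLUs.** By Section 2.1, it remains to treat the ReLU. We first compute $\gamma|u|$ in $2k$ layers, where $\gamma=\cos^k(\pi/2k)$.

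Consider the broken line $u\mapsto(u\cos\varphi,|u|\sin\varphi)$, and let $\varphi'=\varphi+\pi/2k\le\pi/2$. The projection onto the half-plane of angles $[\varphi',\varphi'+\pi]$ takes one ReLU layer. It moves the right branch to the angle $\varphi'$, multiplies it by $\cos(\pi/2k)$, and fixes the left branch. The mirror projection acts in the same way on the left branch. Repeating this $k$ times from $\varphi=0$ gives $(0,\gamma|u|)$.

Fix $\delta\in(0,1)$ and let $a_j=\delta(1-\delta)^{j+1}$, whose sum is $1-\delta$. For some $k$ depending only on $\delta$, we have $\sum_ja_j\gamma^{-2j}\le1$. Split the input into copies of amplitudes $\sqrt{a_j}\,\gamma^{-\min(j,J)}$, and apply the preceding construction $\min(j,J)$ times to copy $j$. This computes $Y(a)$ in $2kJ$ layers. The sequence satisfies
$$a_j\ge(1-\delta)\,a_{j-1}\quad\text{for all } j\ge0.\tag{7}$$

**Simultaneous transport.** For $\alpha\ge\beta\ge0$, one has $(\beta|u|\pm\alpha u)_+=(\alpha+\beta)u_\pm$. A ReLU layer placed between two orthogonal maps thus computes
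$$(\alpha u,\ \beta|u|)\longmapsto\frac{\alpha+\beta}2\,(u,\ |u|).\tag{8}$$
Let $0<\theta<\pi/4$ and $\eta=\frac12\sin2\theta$. For each $j$, set $w_j=(1-\delta)a_j$. Take the energy $\alpha^2=(\frac12+\eta)w_j$ from block $j$, and the energy $\beta^2=(\frac12-\eta)w_j$ from block $j+1$. By (7), the total taken from block $j$ is at most $a_j$.

The operation (8), with $u=A_jy_j$, returns the energy $\frac12w_j\cos^2\theta$ to each of these two blocks. We perform it for all $j$ in the same layer, and multiply the unused amplitudes by $\cos\theta$. The new sequence is
$$\tilde a_j=\cos^2\theta\,\big((1-r)a_j+r\,a_{j-1}\big),\qquad r=(1-\delta)\eta.$$
It still satisfies (7). After $L$ such layers, the mass on $j\ge J$ is therefore at least
$$(1-\delta)\,\cos^{2L}\theta\ \,\mathbb P\big(\mathrm{Bin}(L,r)\ge J\big).\tag{9}$$

Fix $c>1/(2\log(1/g))$ and let $L=\lceil cJ^2\rceil$. For large $J$, choose $\theta$ so that $Lr=(1+\delta)J$. The probability in (9) tends to $1$ by Chebyshev's inequality, and $\theta\sim\frac{1+\delta}{1-\delta}\,J/L$. Hence (9) converges to
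$$(1-\delta)\exp\left(-\frac{(1+\delta)^2}{c\,(1-\delta)^2}\right),$$
which exceeds $g^2$ when $\delta$ is small.

The total depth is $cJ^2+O(J)$, with constants independent of $\Psi$ and of the input set. Since $c>1/(2\log(1/g))$ is arbitrary, the stated depth follows. Optimality was proved in Section 3.2. ∎
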